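# Simultaneously Achieving Optimal Ex-Ante and Ex-Post Meritocracy in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Under meritocratic fairness, each arm of a bandit is owed a share of the pulls proportional to a known function $f$ of its unknown mean. With $n$ arms and $t$ rounds, existing algorithms guarantee these shares up to $\tilde O(\sqrt{nt})$ pulls. We determine, for every positive Lipschitz $f$, how closely the *expected* pulls can match them. Up to constants and an arbitrary inverse-polynomial term, the optimal total error is $t\,E_{\Theta(\sqrt{t\ln t})}(f)$, where $E_d(f)$ is the distance from $f$ to polynomials of degree $d$. It does not depend on the number of arms. It can be kept bounded if and only if $E_d(f)=O(d^{-2}\ln d)$, and it tends to zero whenever $f$ has a Lipschitz derivative. Whenever bounded error is possible, our algorithm BF-Audit attains it together with minimax-optimal fairness regret and anytime group quotas. With positive quotas, its reward regret is bounded as well.

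## 1 Introduction

A stochastic multi-armed bandit (MAB) repeatedly chooses among arms with unknown reward distributions. When the arms are workers, sellers or borrowers, each pull is also an opportunity, and the division of the pulls matters.

Two kinds of guarantee are common. A *quota* reserves a fixed fraction of the rounds [12]. *Meritocratic fairness* asks for exposure proportional to merit [20]. Pokhriyal et al. [14] combine them into Bi-Level Fairness, with quotas for groups and meritocracy inside each group. Their two guarantees differ greatly in strength. At every time, a group is less than one pull short of its quota. The $k$ members of a group are promised their shares only up to $\tilde O(\sqrt{kt})$ pulls, which says nothing until $t$ exceeds $k$.

The difference looks inevitable, because quotas are given and merits must be learned. However, the $\sqrt{kt}$ bound covers two kinds of error. *Ex post*, an arm may be under-served because its rewards were unlucky. *Ex ante*, an arm may be under-served on average, so that the algorithm treats it systematically worse than its merit warrants. The quota guarantee in [14] is defined through expected pulls, so it is an ex-ante guarantee. We ask whether every individual can have a comparable one.

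For all sufficiently smooth merit functions the answer is yes, and the order of the ex-post error need not increase. The *cumulative* ex-ante error, summed over all arms, can even tend to zero, so that the unfairness of the early rounds is repaid. We call this error the *exposure deficit*. For a single group of any size $k\ge2$, our results give the following rates.

| Merit function | Optimal worst-case deficit at time $t$ |
|---|---|
| Lipschitz, worst case | $\Theta(\sqrt{t/\ln t})$ |
| $E_d(f)\asymp d^{-\alpha}$, $\alpha\ge1$ | $\Theta\big(t^{1-\alpha/2}(\ln t)^{-\alpha/2}\big)$ |
| Lipschitz derivative | $O(1/\ln t)$ |
| $C^\infty$, such as $\exp(c\mu)$ | $O(t^{-A})$ for any chosen $A$ |

The bound that follows from [14, 20] is $\tilde O(\sqrt{kt})$ in every row.

Our algorithm occasionally *audits* one random arm for a constant fraction of an epoch, and corrects that arm's exposure with an importance weight. In expectation, every arm is then corrected as if it had been audited. Audits are rare enough to preserve the optimal ex-post rate. Each epoch also cancels the bias of the previous one, so the errors telescope.

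#### Contributions

1. We give BF-Audit, an anytime algorithm that meets any feasible group quotas and has a deficit bound independent of the number of arms (Theorem 2).
2. We prove a matching lower bound for each merit function and each number of arms (Theorem 5). This characterizes the merit functions that allow bounded or vanishing deficit (Corollary 6).
3. For those merit functions, the same algorithm has fairness regret $O(\sqrt{nT})$, which is optimal (Proposition 7). With positive quotas, its reward regret is $O(1)$ in absolute value (Theorem 9), compared with $O(\sqrt T)$ in [14].
4. We show that a kink in $f$, or merits that can reach zero, force a trade-off between the two kinds of fairness (Proposition 8).

## 2 Related Work

Joseph et al. [8] forbid favoring a worse arm over a better one, and Liu et al. [10] study calibrated fairness. Patil et al. [12] give anytime quotas. Wang et al. [20] introduce merit-proportional exposure in bandits, with fairness regret $\tilde O(\sqrt{nT})$. Their notion has been extended to groups [14] and to full-bandit combinatorial feedback [16].

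Exponential merit also appears in KL-regularized bandits [7] and multi-armed sampling [13]. Pedramfar and Ravanbakhsh [13] prove $\Omega(\sqrt T)$ lower bounds for several cumulative total-variation regrets, including ones that first average over the learner's coins. The deficit averages over the rewards as well, so those bounds do not apply to it. Response-adaptive trials also target allocations that depend on unknown means [6, 21]. There the emphasis is on convergence and asymptotic variance.

The closest ideas on the ex-ante side come from Bernoulli factories [5, 9, 11, 17]. The Bernoulli race of Dughmi et al. [4] uses samples to select an arm with exactly merit-proportional probability. If the race has bounded expected length, playing its winner forever gives bounded deficit, but linear fairness regret. Asking for both guarantees follows the best-of-both-worlds approach to fair division [1].

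We use several known estimation ideas. The audit is a form of randomized debiasing [15], and we estimate a reciprocal by a series with independent factors [2]. Vinayak et al. [19] gain a $\sqrt{\log}$ factor by bounding Bernstein coefficients. Lemma 1 is a version of their bound without polynomial prefactors; related bounds appear in [17, 22].

## 3 Model and Preliminaries

There are $n$ arms, partitioned into a set $G$ of $m$ groups, and $k_g=|g|$. Arm $i$ has i.i.d. rewards in $[0,1]$ with mean $\mu_i$, independent across arms. The learner can replace a reward $r$ by a Bernoulli$(r)$ bit, so we assume binary rewards. In round $t$ it selects a group $g_t$ and an arm in that group. The numbers of pulls after $t$ rounds are $N_{i,t}$ and $N_{g,t}$.

### 3.1 Group Exposure Fairness

We are given quotas $\beta_g\ge0$ with $\sum_g\beta_g\le1$. We require $N_{g,t}\ge\lfloor\beta_gt\rfloor$ for all $g$ and $t$. The restriction $\beta_g\le1/m$ of [14] is not needed.

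### 3.2 Meritocratic Fairness within Groups

We keep the two assumptions of [14], rescaling $f$ to be at most one.

**Assumption 1.** $f$ is $L$-Lipschitz on $[0,1]$, where $L\ge1$.

**Assumption 2.** $0<\gamma\le f\le1$.

If the means are known to lie in a subinterval, any extension of $f$ satisfying these assumptions may be used. The fair policy of group $g$ is $\pi_g^*(i)=f(\mu_i)/\sum_{j\in g}f(\mu_j)$. Let $\pi_g^t$ be the law of the arm pulled in round $t$, given the past (including the learner's state) and $g_t=g$.

**Definition 1.** The *fairness regret* [20] and the *exposure deficit* of group $g$ are
$$FR_g(T)=\sum_{t\le T:\,g_t=g}\|\pi_g^t-\pi_g^*\|_1,\qquad D_g(T)=\sum_{i\in g}\big|\mathbb EN_{i,T}-\pi_g^*(i)\,\mathbb EN_{g,T}\big|.$$

Jensen's inequality gives $D_g(T)\le\mathbb E\,FR_g(T)$. Every subset of $g$, even one unknown to the learner, receives its share in expectation up to $D_g(T)$ pulls. *Bi-Level Fairness* [14] requires the quotas together with $FR_g(T)/N_{g,T}\to0$ as $N_{g,T}\to\infty$.

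### 3.3 Reward Regret

Let $R_g(\mu)=\sum_{i\in g}f(\mu_i)\mu_i/\sum_{i\in g}f(\mu_i)$. Put $R^*=\max_gR_g(\mu)$ and $\Delta_g=R^*-R_g(\mu)$. The regret against the best fair policy that knows $\mu$ is [14]
$$\mathfrak R(T)=TR^*-\sum_g\lfloor\beta_gT\rfloor\Delta_g-\sum_i\mu_i\,\mathbb EN_{i,T}.$$
An unfair policy can make this negative, so we bound its absolute value.

### 3.4 Polynomial Approximation

For functions, $\|\cdot\|$ is the supremum norm on $[0,1]$. For real $d>0$, let $E_d(f)$ be the minimum of $\|f-p\|$ over polynomials $p$ of degree at most $d$, and let $P_d$ attain it. We use three classical facts (see, e.g., [3]).

- **Jackson's theorem.** $E_d(f)\le L/d$. If $f^{(r-1)}$ is Lipschitz, then $E_d(f)=O(d^{-r})$.
- **Bernstein's theorem.** $E_d(|x-\frac12|)\asymp1/d$.
- **Bernstein's ellipse inequality.** If $\deg p\le d$ and $z\in\mathbb C$ satisfies $|z|+|1-z|=\cosh y$ with $y\ge0$, then $|p(z)|\le e^{dy}\|p\|$.

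A polynomial of degree at most $s$ has a unique expansion $p(x)=\sum_jc_j\binom sjx^j(1-x)^{s-j}$. Its *Bernstein estimate* from $s$ Bernoulli$(x)$ bits is $c_j$, where $j$ is the number of ones. This estimate is linear in $p$ and has mean $p(x)$.

**Lemma 1.** If $\deg p\le d\le s/2$, then $\max_j|c_j|\le3e^{2d^2/s}\|p\|$.

The proof is in Appendix A.1.

## 4 BF-Audit: Proposed Algorithm

The algorithm takes an integer $A\ge1$ and a parameter $\xi\in[0,1/4]$, with $\xi=1/4$ as the default. Set
$$\varepsilon=\frac{\gamma^2}{400},\quad M=8(A+1),\quad Q=\Big\lceil\frac{20}{\gamma^2}\Big\rceil,\quad K=2(M+1)Q^2,\quad h_0=\Big\lceil\Big(\frac{140L}{\varepsilon}\Big)^2\Big\rceil.$$
For $j\ge0$ let $s_j=Q^jh_0^2$ and $t_j=Ks_j$. Put $t_{-1}=0$ and $\ell_j=t_j-t_{j-1}$. Each group has its own clock, and its *epoch* $j$ consists of its pulls number $t_{j-1}+1,\dots,t_j$.

Throughout, $c$ and $C$ denote positive constants that depend only on $\gamma$, $L$ and $A$.

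### Group Selection Strategy

Tijdeman [18] proved that for any probability vector $w$ there is a sequence of labels in which label $a$ occurs $w_at$ times among the first $t$ terms, with error less than one, for all $a$ and $t$. Apply this to the weights $\beta_g$ and an extra label *free* of weight $1-\sum_g\beta_g$. Call the resulting sequence the *calendar*.

Free rounds use an upper confidence index. Every epoch of a group contains a fixed number of *scouting* pulls of each arm, whose rewards are used for nothing else. Suppose the last completed epoch of $g$ had $z\ge1$ scouting pulls per arm, with sample means $\hat\mu$. Then the index of $g$ in round $t$ is
$$R_g(\hat\mu)+(1+2L/\gamma)\sqrt{2\ln t/z}.$$
Without such data, the index is $+\infty$.

> **Algorithm 1: BF-Audit.** In round $t$:
> 1. If the calendar names a group, let $g_t$ be that group. Otherwise let $g_t$ maximize the index, breaking ties in a fixed order.
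> 2. Make the next pull of that group's Exposure subroutine.

### Arm within Group Selection Strategy

Fix a group of $k$ arms. Write $\mathbf 1_i$ for the $i$th unit vector and $\mathbf 1$ for the all-ones vector.

Each epoch carries out a *survey* for the next one. The survey produces a vector $V$ that estimates the fair policy up to a multiple of $\mathbf 1$. It also produces an envelope $\bar U\ge V$ whose mean is a multiple of $\mathbf 1$. Pulls cannot be taken back, but paying $\bar U-V$ later has the same effect on expected differences between arms as withdrawing $V$.

> **Subroutine 2: Exposure.** Set $V_j=\bar U_j=0$ for $j\le0$. In epoch $j=0,1,\dots$:
> 1. Choose the pulls of Survey$(s_{j+1})$. Let $S_{j+1}$ be their count vector.
> 2. Let $x_j=t_jV_j+t_{j-1}(\bar U_{j-1}-V_{j-1})$. Let $y_j=x_j+\theta_j\mathbf 1/k$, where $\theta_j=\ell_j-\|S_{j+1}\|_1-\|x_j\|_1$.
> 3. Form a list of the survey pulls and $\ell_j-\|S_{j+1}\|_1$ independent draws from $y_j/\|y_j\|_1$.
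> 4. At each step, remove a uniformly random entry from the list and pull it.
> 5. When the list is empty, let $(V_{j+1},\bar U_{j+1})$ be the output of the survey.

The pulls of a survey never depend on rewards, so step 1 is possible. Every sample in the next two subroutines is a separate pull.

> **Subroutine 3: Survey$(s)$.**
> 1. *Scouting.* Pull each arm $\lfloor s/k\rfloor$ times.
> 2. *Pilot.* Let $w=\lfloor s^{1/4}\rfloor$. Draw $w$ independent uniform arms and pull each $w$ times. Let $Z_0$ be the average of $f$ over the $w$ sample means.
> 3. Run $M$ independent copies of Probe$(s)$, with outputs $(W_v,U_v)$. Put $Z_v=\|W_v\|_1+\gamma/2$.
> 4. Let $\lambda=Z_0^{-1}\sum_{l=0}^{M-1}\prod_{v=1}^l(1-Z_v/Z_0)$.
> 5. If $0\le\lambda\le2/\gamma$ and $\lambda\|W_M\|_1\le1-\gamma/4$, let $V=\lambda W_M$. Otherwise let $V=0$. Return $V$ and $\bar U=2U_M/\gamma$.

A probe of size $s$ uses the numbers
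$$h=\max\{h_0,\lfloor s/k\rfloor\},\qquad k'=\min\{k,\lfloor s/h_0\rfloor\},$$
$$d(s)=\sqrt{s\big(1+\tfrac\xi2\ln s\big)},\qquad b=70\big(s^\xi E_{\sqrt s}(f)+L/\sqrt h\big),$$
and the polynomials $p=P_{d(s)}$ and $q(x)=\mathbb E\,P_{\sqrt h}(\mathrm{Bin}(h,x)/h)$. Since $s\ge h_0^2$, Jackson's theorem gives $b\le140L/\sqrt{h_0}\le\varepsilon$.

> **Subroutine 4: Probe$(s)$.**
> 1. *Panel.* Choose a uniformly random set $H$ of $k'$ arms. Pull each $i\in H$ exactly $h$ times, and let $Y_i=P_{\sqrt h}(\hat\mu_i)$, where $\hat\mu_i$ is the sample mean.
> 2. *Audit.* Draw $B\sim\mathrm{Bernoulli}(b/\varepsilon)$ and a uniform arm $a$. If $B=1$, pull $a$ exactly $s$ times, and let $X$ be the Bernstein estimate of $p-q$. Otherwise let $X=0$.
> 3. Return
> $$W=\frac1{k'}\sum_{i\in H}\Big(Y_i-\frac\gamma2-2b\Big)\mathbf 1_i+B\varepsilon\Big(2+\frac Xb\Big)\mathbf 1_a,\qquad U=\frac1{k'}\sum_{i\in H}\mathbf 1_i+3B\varepsilon\mathbf 1_a.$$

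## 5 Theoretical Results

We prove three sets of results:

1. the fairness guarantees of BF-Audit;
2. lower bounds, which lead to the characterization;
3. bounds on the reward regret.

### 5.1 Fairness Guarantees of BF-Audit

**Theorem 2.** There are constants $c,C$ such that the following holds with $\psi(0)=0$ and
$$\psi(u)=u\,E_{c\sqrt{u(1+\xi\ln u)}}(f)+u^{-A}\qquad(u\ge1).$$
For every instance, every group $g$ and every $t\ge1$, BF-Audit satisfies:

1. $N_{g,t}\ge\lfloor\beta_gt\rfloor$ with certainty.
2. $D_g(t)\le C\,\mathbb E\,\psi(N_{g,t})$.
3. $\mathbb E\,FR_g(t)\le C\big(\sqrt{k_g\mathbb EN_{g,t}}+t^{1/2+\xi}\big)$. If $E_d(f)\le L'd^{-1-2\xi}$ for all $d\ge1$, then
$$\sum_g\mathbb E\,FR_g(t)\le C(1+L')\sqrt{nt}.$$

Moreover, Bi-Level Fairness holds almost surely.

For $\xi=0$, the condition in part 3 always holds with $L'=L$.

Fix a group, and write $\pi^*=\pi_g^*$. For a function $\phi$, let $\phi(\mu)=(\phi(\mu_i))_i$, and let $\bar\phi$ be the average of its entries. Let $\Pi x$ be the vector $x$ with its average subtracted from each entry. Then $\|\Pi x\|_1\le2\|x\|_1$, and $\Pi x=x$ whenever the entries of $x$ sum to zero. Put
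$$W^*=\frac{f(\mu)-\frac\gamma2\mathbf 1}{k},\qquad V^*=\frac{W^*}{\bar f},\qquad\rho(s)=\sqrt{k/s}+s^\xi E_{\sqrt s}(f).$$
Note that $\Pi V^*=\Pi\pi^*$. The next two lemmas are proved in Appendix A.2.

**Lemma 3.** Probe$(s)$ makes at most $2s$ pulls. With $Z=\|W\|_1+\gamma/2$:

- (a) $0\le W\le U$, $\|U\|_1\le3/2$, $\Pi\,\mathbb EU=0$, and $\mathbb EW=(p(\mu)-\frac\gamma2\mathbf 1)/k$.
- (b) $\Pr(|Z-\bar f|>7\varepsilon)\le3e^{-cs}$.
- (c) $\mathbb E\|W-W^*\|_1+\mathbb E\|\Pi U\|_1\le C\rho(s)$.

**Lemma 4.** Let $S$ be the count vector of Survey$(s)$.

- (a) $\|S\|_1\le2(M+1)s$, $0\le V\le\bar U$, $\|V\|_1\le1-\gamma/4$, and $\|\bar U\|_1\le3/\gamma$. Also $\Pi\,\mathbb ES=\Pi\,\mathbb E\bar U=0$.
- (b) $\|\mathbb EV-V^*\|_1\le C\big(E_{d(s)}(f)+s^{-A-1}\big)$.
- (c) $\mathbb E\|V-V^*\|_1+\mathbb E\|\Pi\bar U\|_1+s^{-1}\mathbb E\|\Pi S\|_1\le C\rho(s)$.

**Proof of Theorem 2.** The calendar gives $g$ an integer number of rounds greater than $\beta_gt-1$. This proves part 1.

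*Feasibility.* Lemma 4(a) gives $x_j\ge0$ and $\|S_{j+1}\|_1\le t_j/Q$. Therefore
$$\|x_j\|_1+\|S_{j+1}\|_1+t_{j-1}\le t_j\Big(1-\frac\gamma4+\frac3{\gamma Q}+\frac2Q\Big)\le t_j.$$
So $\theta_j\ge0$ always, and Exposure is well defined.

*Separating the two levels.* Generate in advance the infinite run of each Exposure subroutine, apart from its scouting rewards. Generate those rewards independently, indexed by epoch, arm and sample number. The numbers of scouting pulls and the epoch lengths are deterministic. Hence the sequence $(g_t)$ is a function of the scouting rewards alone, and is independent of the runs.

For the fixed group, let $\nu(u)$ count its first $u$ pulls, and let $F(u)$ be their fairness regret. Put $\delta(u)=\mathbb E\nu(u)-u\pi^*$. By independence,
$$D_g(t)\le\sum_u\Pr(N_{g,t}=u)\,\|\delta(u)\|_1,\qquad\mathbb E\,FR_g(t)=\sum_u\Pr(N_{g,t}=u)\,\mathbb EF(u).\tag{1}$$

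*Deficit.* Let $\Gamma_j$ be the count vector of the list in epoch $j$. Its conditional mean given $S_{j+1}$ and $y_j$ is $S_{j+1}+y_j$. By Lemma 4(a),
$$\Pi\,\mathbb E\Gamma_j=t_j\,\Pi\,\mathbb EV_j-t_{j-1}\,\Pi\,\mathbb EV_{j-1}.$$
These terms telescope. The entries of $\delta(t_j)$ sum to zero, so
$$\delta(t_j)=t_j\,\Pi(\mathbb EV_j-V^*).\tag{2}$$
The list is played in uniformly random order, so all steps of an epoch have the same marginal law. Thus $\delta$ is affine between $t_{j-1}$ and $t_j$. For $j\ge2$ and $t_{j-1}<u\le t_j$, equation (2) and Lemma 4(b) give
$$\|\delta(u)\|_1\le Ct_j\big(E_{d(s_{j-1})}(f)+s_{j-1}^{-A-1}\big)\le C\psi(u).$$
The last step uses $t_j\le Qu$ and $s_{j-1}\ge u/(KQ)$. For $1\le u\le t_1$ we have $\|\delta(u)\|_1\le2u\le Cu^{-A}$. Now (1) gives part 2.

*Fairness regret.* For $j\ge2$,
$$\Gamma_j-\ell_j\pi^*=(\Gamma_j-S_{j+1}-y_j)+\Pi\big[S_{j+1}+t_j(V_j-V^*)-t_{j-1}(V_{j-1}-V^*)+t_{j-1}\bar U_{j-1}\big].$$
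The first term is a centered multinomial vector, with expected norm at most $\sqrt{k\ell_j}$. By Lemma 4(c),
$$\mathbb E\|\Gamma_j-\ell_j\pi^*\|_1\le C\big(s_j\rho(s_j)+s_{j-1}\rho(s_{j-1})\big).$$

When $r$ entries remain, the policy is the empirical distribution of a uniformly random $r$-subset of the list. Given the list, its $i$th coordinate has mean $\Gamma_j(i)/\ell_j$ and variance at most $\Gamma_j(i)/(\ell_jr)$. Its expected distance from $\Gamma_j/\ell_j$ is therefore at most $\sqrt{k/r}$. Summing over $r$, epoch $j$ has expected fairness regret at most $\mathbb E\|\Gamma_j-\ell_j\pi^*\|_1+2\sqrt{k\ell_j}$. Epochs 0 and 1 contribute at most $2t_1$. Hence
$$\mathbb EF(u)\le C\sum_{j\ge0:\,t_{j-1}<u}\Big(\sqrt{ks_j}+s_j^{1+\xi}E_{\sqrt{s_j}}(f)\Big).$$
The $s_j$ grow geometrically, so Jackson's theorem bounds this by $C(\sqrt{ku}+u^{1/2+\xi})$. Under the extra condition, the bound is $C(1+L')\sqrt{ku}$. Part 3 follows from (1), Jensen's inequality and Cauchy–Schwarz.

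Finally, $\sum_l2^{-l}\mathbb EF(2^l)<\infty$, so $2^{-l}F(2^l)\to0$ almost surely. Since $F$ is nondecreasing, $F(u)/u\to0$ almost surely. ∎

### 5.2 Lower Bounds and Characterization

The lower bounds concern a single group, which is the setting of [20], so we drop the subscript $g$. They hold even if the policy knows the horizon.

**Theorem 5.** For every $A\ge1$ there are $c,C$ with the following property. For every $f$ satisfying Assumptions 1 and 2, all $k,t\ge2$, and every policy, some Bernoulli instance with $k$ arms has
$$D(t)\ge c\,t\,E_{C\sqrt{t\ln t}}(f)-Ct^{-A}.$$

**Proof.** Give $\lfloor k/2\rfloor$ arms mean $x$, and give the other arms mean 0. The fair share of the second set is
$$\phi(x)=\frac1{1+\eta f(x)},\qquad\eta=\frac{\lfloor k/2\rfloor}{\lceil k/2\rceil f(0)}\in\Big[\frac12,\frac1\gamma\Big].$$
Let $\Phi(x)$ be the expected fraction of the $t$ pulls that this set receives. Feed the first set from one stream $\omega$ of $t$ Bernoulli$(x)$ bits. Conditioning on $\omega$ gives
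$$\Phi(x)=\sum_{\omega\in\{0,1\}^t}a_\omega x^{|\omega|}(1-x)^{t-|\omega|},\qquad a_\omega\in[0,1],\tag{3}$$
where $a_\omega$ does not depend on $x$. The same representation shows that $D(t)$ is continuous in $x$. Let $D$ be its maximum, so that $\|\Phi-\phi\|\le D/t$.

*$\Phi$ is close to a polynomial of low degree.* Write $\Phi(\sin^2(\theta/2))=\sum_{|j|\le t}\hat\Phi_je^{\mathrm ij\theta}$. If $|\operatorname{Im}\theta|=y$, then $|\sin^2(\theta/2)|+|\cos^2(\theta/2)|=\cosh y$. By (3), the function is then at most $(\cosh y)^t\le e^{ty^2/2}$ in absolute value. Shifting the Fourier integral by $y=|j|/t$ gives $|\hat\Phi_j|\le e^{-j^2/(2t)}$.

The function is even in $\theta$, and $\cos j\theta$ is a polynomial of degree $j$ in $\sin^2(\theta/2)$. Truncating at $d=\sqrt{2(A+2)t\ln t}$ therefore gives
$$E_d(\phi)\le D/t+2t\,e^{-d^2/(2t)}=D/t+2t^{-A-1}.\tag{4}$$

*From the share to the merit.* Let $r$ be the best approximant of $\phi$ of degree at most $d$, and let $u=1+\eta P_d$. Both $f$ and $\phi$ are $C$-Lipschitz, so $\|1-ur\|\le C/d$. With $M=8(A+1)$, the polynomial
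$$v=u\sum_{l=0}^{M-1}(1-ur)^l$$
has degree at most $2Md$ and norm at most $C$. It satisfies $vr=1-(1-ur)^M$. Since $\phi\ge\gamma/2$,
$$\eta\,E_{2Md}(f)=E_{2Md}(1/\phi)\le\frac2\gamma\|v\phi-1\|\le C\big(E_d(\phi)+d^{-M}\big).$$
Combining this with (4) and $d^{-M}\le t^{-A-1}$ proves the theorem. ∎

For a single group, Theorem 2 with $\xi=1/4$ and Theorem 5 give
$$c\,tE_{C\sqrt{t\ln t}}(f)-Ct^{-A}\ \le\ \inf_{\text{policies}}\ \sup_{\text{instances}}D(t)\ \le\ C\,tE_{c\sqrt{t\ln t}}(f)+Ct^{-A}$$
for all $k,t\ge2$. Together with the facts in Section 3.4, this yields the table in Section 1.

**Corollary 6.** Fix $f$ satisfying Assumptions 1 and 2, and fix $k\ge2$. The following are equivalent.

1. Some policy for one group of $k$ arms has deficit bounded uniformly over times and instances.
2. $E_d(f)=O(d^{-2}\ln d)$.
3. For BF-Audit with $\xi=1/4$, $D_g(t)$ is bounded uniformly over times, instances, numbers of arms, partitions and quotas.

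When these hold, BF-Audit also has expected total fairness regret $O(\sqrt{nT})$.

Likewise, some policy for $k$ arms has worst-case deficit tending to zero if and only if $E_d(f)=o(d^{-2}\ln d)$. In that case BF-Audit has $D_g(t)\to0$ whenever $\beta_g>0$.

**Proof.** If $d\asymp\sqrt{t\ln t}$, then $d^{-2}\ln d\asymp1/t$. So condition 2 makes $\psi$ bounded, which gives condition 3. Condition 3 contains condition 1.

Assume condition 1. For large $d$, apply Theorem 5 at the largest $t$ with $C\sqrt{t\ln t}\le d$. This gives $E_d(f)=O(1/t)$, which is condition 2.

The same arguments work with $o$ in place of $O$, using $N_{g,t}\ge\lfloor\beta_gt\rfloor$. Finally, condition 2 implies $E_d(f)=O(d^{-3/2})$, so Theorem 2(3) applies. ∎

The next two results are proved in Appendix A.3. The first uses Assouad's standard method and shows that the fairness regret above is optimal.

**Proposition 7.** Let $f$ be nonconstant. There is $c_f>0$ such that, for all $T\ge k\ge2$, every policy has $\mathbb E\,FR(T)\ge c_f\sqrt{kT}$ on some instance.

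**Proposition 8.** Fix a two-armed policy and a horizon $T$. Let $D$ and $F$ be the suprema of $D(T)$ and $\mathbb E\,FR(T)$ over Bernoulli instances with positive total merit.

- (a) If $f(x)=\max\{x,1/2\}$, then $D\,(F+\sqrt T)\ge T/20000$.
- (b) If $f(x)=x$, which violates Assumption 2, then $(D+1)F\ge T/16$.

For the merit in (a), fairness regret $O(\sqrt T)$ thus forces deficit $\Omega(\sqrt T)$. The choice $\xi=0$ attains both rates. Any $\xi>0$ instead attains the optimal deficit $\Theta(\sqrt{T/\ln T})$, with fairness regret $O(T^{1/2+\xi})$. Part (b) shows that Assumption 2 cannot be dropped: without it, bounded deficit can force linear fairness regret.

### 5.3 Regret of BF-Audit

**Theorem 9.** BF-Audit satisfies $|\mathfrak R(T)|\le C\sqrt{nT\ln(2T)}$. If every $\beta_g$ is positive, then
$$|\mathfrak R(T)|\le C'+\sum_gD_g(T),$$
where $C'$ depends on the instance and the quotas but not on $T$. In particular, with positive quotas and $\xi=1/4$, the regret is bounded whenever $E_d(f)=O(d^{-2}\ln d)$.

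**Proof.** We use the decomposition of [14], in the form
$$\mathfrak R(T)=\sum_g\big(\mathbb EN_{g,T}-\lfloor\beta_gT\rfloor\big)\Delta_g+\sum_g\sum_{i\in g}\big(\pi_g^*(i)\,\mathbb EN_{g,T}-\mathbb EN_{i,T}\big)\mu_i.$$
The calendar names $g$ either $\lfloor\beta_gT\rfloor$ or $\lfloor\beta_gT\rfloor+1$ times. Hence
$$|\mathfrak R(T)|\le m+\mathbb E\sum_{\text{free }t\le T}\Delta_{g_t}+\sum_gD_g(T).\tag{5}$$

Call round $t$ *accurate* if, in all groups and all epochs $j$ with $t_j\le t$, every scouting mean based on $z\ge1$ samples has error at most $\sqrt{2\ln t/z}$. Each group has at most $t$ such means. By Hoeffding's inequality, round $t$ is inaccurate with probability at most $2mt^{-3}$. Inaccurate rounds thus contribute at most $3m$ to (5).

The map $R_g$ is $(1+2L/\gamma)$-Lipschitz in the maximum norm. In an accurate round, every index is therefore at least $R_g(\mu)$, and a finite index exceeds $R_g(\mu)$ by at most twice its bonus.

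Suppose $g$ has had $u\ge\max\{t_0,Kk_g\}$ pulls, and its last completed epoch is $j$. Then $u<Ks_{j+1}$, so $z=\lfloor s_{j+1}/k_g\rfloor\ge u/(2Kk_g)$. A group chosen in an accurate free round therefore satisfies
$$\Delta_g\le C\sqrt{k_g\ln(2t)/N_{g,t}}.\tag{6}$$
For smaller $u$, (6) holds because $\Delta_g\le1$.

Summing (6) over rounds and applying Cauchy–Schwarz gives $C\sqrt{nT\ln(2T)}$. Also $\psi(u)\le C\sqrt u$, so $\sum_gD_g(T)\le C\sqrt{mT}$. This proves the first claim for $T\ge n$. For $T<n$ it follows from $|\mathfrak R(T)|\le T$.

If $\beta_g>0$ and $\Delta_g>0$, then $N_{g,t}\ge\lfloor\beta_gt\rfloor$ makes (6) impossible after a deterministic time. The middle term of (5) is then bounded. ∎

## 6 Conclusion

Learning the merits makes fairness regret of order $\sqrt{nT}$ unavoidable, but very little of this error has to be systematic. The unavoidable systematic part is determined by polynomial approximation of the merit function, and it does not depend on the number of arms. For smooth merits it vanishes, while the group quotas and the optimal fairness regret are preserved.

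The results are theoretical. The constants in BF-Audit are large, and we have not evaluated it experimentally. Its fairness-regret bound holds in expectation, and an epoch containing an audit favors one random arm heavily. A practical algorithm with the same guarantees remains to be found.

## A Missing Proofs

### A.1 Bounding the Bernstein Estimate

**Proof of Lemma 1.** We have $c_0=p(0)$ and $c_s=p(1)$, so let $0<j<s$. Put $x=j/s$ and $\sigma^2=sx(1-x)$. For $|\theta|<\pi$, let $w=1-x+xe^{\mathrm i\theta}$ and $z=xe^{\mathrm i\theta}/w$. Then
$$w^sp(z)=\sum_lc_l\binom slx^l(1-x)^{s-l}e^{\mathrm il\theta}.\tag{7}$$
Define $y\ge0$ by $\cosh y=|z|+|1-z|=1/|w|$. The ellipse inequality gives $|p(z)|\le e^{dy}\|p\|$. For $r=2d/s\le1$, maximizing over $y$ gives
$$ry-\ln\cosh y\le\tfrac{1+r}2\ln(1+r)+\tfrac{1-r}2\ln(1-r)\le r^2.$$
Hence $e^{dy}|w|^{s/2}\le e^{2d^2/s}$.

Next, $|w|^2=1-4x(1-x)\sin^2(\theta/2)$, so $|w|^{s/2}\le e^{-\sigma^2\theta^2/\pi^2}$. Extracting the $j$th Fourier coefficient of (7) gives
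$$|c_j|\binom sjx^j(1-x)^{s-j}\le\frac{e^{2d^2/s}\|p\|}{2\pi}\int_{\mathbb R}e^{-\sigma^2\theta^2/\pi^2}\,d\theta=\frac{\sqrt\pi}{2\sigma}\,e^{2d^2/s}\|p\|.$$
The standard Stirling bound $\binom sjx^j(1-x)^{s-j}\ge1/(\sqrt8\,\sigma)$ finishes the proof, since $\sqrt{2\pi}<3$. ∎

### A.2 Analysis of Probes and Surveys

There are two regimes.

- In the *small* regime, $k\le s/h_0$. Then $k'=k$ and $h=\lfloor s/k\rfloor\ge s/(2k)$, so $b\le C\rho(s)$.
- In the *large* regime, $k>s/h_0$. Then $h=h_0$, $k'=\lfloor s/h_0\rfloor$, and $\rho(s)\ge h_0^{-1/2}$.

In both regimes, $s/2\le k'h\le s$.

**Proof of Lemma 3.** The panel and the audit each use at most $s$ pulls.

(a) The $r$th moment of $\mathrm{Bin}(h,x)$ is a polynomial of degree at most $r$ in $x$. Hence $\deg q\le\sqrt h\le\sqrt s$. Moreover,
$$\|q-f\|\le E_{\sqrt h}(f)+\frac L{2\sqrt h}\le\frac{2L}{\sqrt h}.$$
Write $p-q=(p-P_{\sqrt s})+(P_{\sqrt s}-q)$. The first part has degree at most $d(s)\le s/2$ and norm at most $2E_{\sqrt s}(f)$. The second has degree at most $\sqrt s$ and norm at most $3L/\sqrt h$. Since $e^{2d(s)^2/s}=e^2s^\xi$, Lemma 1 gives
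$$|X|\le6e^2s^\xi E_{\sqrt s}(f)+9e^2L/\sqrt h\le b.$$
So $\varepsilon(2+X/b)\in[\varepsilon,3\varepsilon]$.

Also $|Y_i-f(\hat\mu_i)|\le L/\sqrt h\le b\le\varepsilon$, which gives $Y_i-\gamma/2-2b\in[0,1]$. This proves $0\le W\le U$. We have $\|U\|_1\le1+3\varepsilon$, and the law of $U$ is symmetric in the arms. Finally,
$$\mathbb EW(i)=\frac{q(\mu_i)-\gamma/2-2b}{k}+\frac b{\varepsilon k}\,\varepsilon\Big(2+\frac{(p-q)(\mu_i)}b\Big)=\frac{p(\mu_i)-\gamma/2}k.$$

(b) The variable $Z$ is within $3\varepsilon$ of the average of the $Y_i$. Therefore
$$|Z-\bar f|\le4\varepsilon+\frac L{k'}\sum_{i\in H}|\hat\mu_i-\mu_i|+\Big|\frac1{k'}\sum_{i\in H}f(\mu_i)-\bar f\Big|.$$
Given $H$, the middle term has mean at most $L/(2\sqrt h)\le\varepsilon$. Changing one of its $k'h$ bits changes it by at most $L/(k'h)$. By McDiarmid's inequality, it exceeds $2\varepsilon$ with probability at most $e^{-\varepsilon^2s/L^2}$.

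The last term is zero in the small regime. In the large regime, Hoeffding's inequality for sampling without replacement shows that it exceeds $\varepsilon$ with probability at most $2e^{-2\varepsilon^2k'}\le2e^{-\varepsilon^2s/h_0}$.

(c) In the large regime, the left side is bounded and $\rho(s)\ge c$. In the small regime, the panel contains every arm. Then
$$\mathbb E\|W-W^*\|_1\le\frac1k\sum_i\mathbb E|Y_i-f(\mu_i)|+2b+3b\le7b,\qquad\mathbb E\|\Pi U\|_1\le6b,$$
and $b\le C\rho(s)$. ∎

**Proof of Lemma 4.** (a) Scouting, the pilot and the probes use at most $s$, $\sqrt s$ and $2Ms$ pulls respectively. The law of $S$ is symmetric in the arms. The other claims follow from Lemma 3(a) and step 5 of Survey.

(b) We have $Z_0\in[\gamma,1]$ and $Z_v\in[0,2]$, so $|\lambda|\le C$. The pilot averages $w$ i.i.d. variables in $[0,1]$, whose mean is within $L/(2\sqrt w)$ of $\bar f$. Also $|\bar p-\bar f|\le E_{d(s)}(f)\le L/\sqrt s\le\gamma/2$. Integrating Hoeffding's inequality gives
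$$\mathbb E|Z_0-\bar f|^M+\mathbb E|Z_0-\bar p|^M\le Cw^{-M/2}\le Cs^{-A-1}.\tag{8}$$

Let $\mathcal G$ be the event that $|Z_v-\bar f|\le7\varepsilon$ for all $0\le v\le M$. By (8), Markov's inequality and Lemma 3(b), $\Pr(\mathcal G^c)\le Cs^{-A-1}$.

On $\mathcal G$ we have $|1-Z_v/Z_0|\le14\varepsilon/\gamma\le1/2$, and so $|\lambda Z_0-1|\le28\varepsilon/\gamma$. We also have $|\bar f/Z_0-1|\le7\varepsilon/\gamma$. Together these give $|\lambda\bar f-1|\le42\varepsilon/\gamma\le\gamma/8$. Hence $0\le\lambda\le2/\gamma$, and
$$\lambda\|W_M\|_1\le\Big(1+\frac\gamma8\Big)\frac{\bar f+7\varepsilon-\gamma/2}{\bar f}\le\Big(1+\frac\gamma8\Big)\Big(1-\frac{3\gamma}8\Big)\le1-\frac\gamma4.$$
So $V=\lambda W_M$ on $\mathcal G$, and therefore
$$\mathbb E\|V-\lambda W_M\|_1\le Cs^{-A-1}.\tag{9}$$

By Lemma 3(a), the independent variables $Z_1,\dots,Z_{M-1}$ have mean $\bar p$. Thus
$$\mathbb E[\lambda\mid Z_0]=\frac{1-(1-\bar p/Z_0)^M}{\bar p}.$$
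With (8), this gives $|\mathbb E\lambda-1/\bar f|\le C(E_{d(s)}(f)+s^{-A-1})$. The vector $W_M$ is independent of $\lambda$, and $\|\mathbb EW_M-W^*\|_1\le E_{d(s)}(f)$. Together with (9), this proves (b).

(c) Replacing $Z_1,\dots,Z_{M-1}$ by $\bar f$ turns $\lambda$ into $(1-(1-\bar f/Z_0)^M)/\bar f$. This changes $\lambda$ by at most
$$C\sum_{v=1}^{M-1}|Z_v-\bar f|\le C\sum_{v=1}^{M-1}\|W_v-W^*\|_1.$$
Since $s^{-A-1}\le\rho(s)$, Lemma 3(c) and (8) give $\mathbb E|\lambda-1/\bar f|\le C\rho(s)$. Now Lemma 3(c) and (9) bound the terms involving $V$ and $\bar U$.

The bound on $S$ is immediate in the large regime. In the small regime, scouting and the panels pull all arms equally. Only the pilot and the audits remain, so $\mathbb E\|\Pi S\|_1\le2(\sqrt s+Msb/\varepsilon)\le Cs\rho(s)$. ∎

### A.3 Remaining Lower Bounds

**Proof of Proposition 7.** Choose $0<x_0<x_1<1$ with $\eta=|f(x_1)-f(x_0)|>0$. Divide $[x_0,x_1]$ into $J$ equal intervals. One of them, $[x,x']$, satisfies $|f(x')-f(x)|\ge\eta/J$.

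Form $r=\lfloor k/2\rfloor\ge k/3$ pairs of arms. For $\sigma\in\{0,1\}^r$, give pair $l$ the Bernoulli means $x$ and $x'$, in the order specified by $\sigma_l$. A leftover arm has mean $x$. The total merit is at most $k$ and does not depend on $\sigma$. Flipping $\sigma_l$ therefore changes the fair probability of the first arm of pair $l$ by at least $\eta/(Jk)$.

The KL divergence between the laws of the two runs is at most $C_fJ^{-2}$ times the expected number of pulls of that pair, where $C_f$ depends only on $x_0$ and $x_1$. Its average over $l$ is at most $C_fT/(J^2r)$. Take $J=\lceil\sqrt{2C_fT/r}\rceil$. By Pinsker's inequality, the average total variation distance is at most $1/2$.

Apply Le Cam's two-point inequality to each pair and average over $\sigma$. In every round, the average of $\mathbb E\|\pi^t-\pi^*\|_1$ is at least $r\eta/(4Jk)\ge\eta/(12J)$. Summing over the $T$ rounds proves the claim. ∎

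**Proof of Proposition 8.** (a) Give the arms means $x$ and $1/2$. Let $\phi(x)$ be the fair share of arm 1. For $0\le\delta\le1/2$,
$$\phi(\tfrac12-\delta)=\tfrac12,\qquad\phi(\tfrac12+\delta)-\tfrac12=\frac\delta{2(1+\delta)}\in[\delta/3,\delta].$$
Let $Y=T^{-1}\sum_t\pi^t(1)$ and $\Phi(x)=\mathbb E_xY$. Then $\|\Phi-\phi\|\le D/T$ and $\mathbb E_x|Y-\phi(x)|\le F/T$. Moreover, $\Phi$ has the form (3) with $a_\omega=\mathbb E[Y\mid\omega]$.

Let $r=1/(4\sqrt T)$, and take $z\in\mathbb C$ with $|z-\frac12|\le r$. Then $(|z|+|1-z|)^T\le(1+4r^2)^{T/2}\le2$. The point $x'=|z|/(|z|+|1-z|)$ is within $r$ of $1/2$. Hence
$$|\Phi(z)-\tfrac12|\le(|z|+|1-z|)^T\,\mathbb E_{x'}|Y-\tfrac12|\le2(F/T+r).$$
The polynomial $\Psi(\zeta)=\frac12[\Phi(\frac12+\zeta)+\Phi(\frac12-\zeta)]-\Phi(\frac12)$ vanishes to second order at 0. It is bounded by $4(F/T+r)$ on $|\zeta|\le r$. For $0\le\delta\le r$, the Schwarz lemma gives
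$$\frac\delta6-\frac{2D}T\le\Psi(\delta)\le4\Big(\frac FT+r\Big)\frac{\delta^2}{r^2}\le64(F+\sqrt T)\,\delta^2.$$
Taking $\delta=1/(768(F+\sqrt T))$ yields $D\ge T\delta/24$, which proves (a).

(b) Give the arms means $x$ and $1$, and let $Y=\sum_t\pi^t(1)$. At $x=0$ we have $\mathbb EY=\mathbb EN_{1,T}\le D/2$. By Markov's inequality, both $Y$ and $N_{1,T}$ are at most $2D$ with probability at least $1/2$.

Now take $x=1/(4D+2)$, so that $\pi^*(1)=1/(4D+3)$. The first $\lfloor2D\rfloor$ rewards of arm 1 are all zero with probability at least $1/2$, independently of the learner's coins. Couple the two runs through those coins. With probability at least $1/4$ they coincide and $Y\le2D$. On this event,
$$FR(T)\ge2\,|T\pi^*(1)-Y|\ge\frac{2T}{4D+3}-4D.$$
Therefore $F\ge T/(8D+6)-D$. Since $D\le F$, we obtain $(D+1)F\ge T/16$. ∎
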